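\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Sg}{\mathfrak{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\bar{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A sharp bound for Smale's memory strategies\\ on the pure $\beta$-core of an $N$-player game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
Plaskacz and Zwierzchowska showed that the $\beta$-core payoffs of the prisoner's dilemma, apart from two end points, are equilibrium payoffs in deterministic strategies that depend only on the vector of average past payoffs. We determine how far this extends to finite $N$-player games. Let $v$ be a $\beta$-core payoff enforceable by pure punishments, and scale the payoffs so that no player $i$ can get more than $v_i+1$ at a stage. For each $\eps>0$ we construct piecewise constant strategies of this kind under which the averages converge to $v$ from every position. Whichever coalition deviates, at every limit point of the averages one of its members gains at most $\frac{N-2}{N-1}+\eps$. The constant is best possible for every $N$, already for single deviators. For three players the obstruction does not need ties between payoff vectors. On an open set of games, a gain close to $1/2$ is available against all Borel strategies after a suitable finite history. In a certain game with pairwise distinct payoff vectors, a gain close to $1/4$ is available from the start, with no regularity assumption on the strategies.

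\section{Introduction}

By a theorem of R. Aumann \cite{au59,au61}, the $\beta$-core payoffs of a finite game are strong equilibrium payoffs of its repetition. His players remember who has deviated. In the model of S. Smale \cite{smale} they remember much less. A \emph{memory strategy} chooses a pure action as a function of the vector $\x_t$ of average payoffs, so a profile $s$ generates the dynamical system
\[
\x_{t+1}=\frac{t\x_t+u(s(\x_t))}{t+1},
\]
where $u$ is the vector payoff function. S. Plaskacz and J. Zwierzchowska \cite{pz} proved that this information suffices in the prisoner's dilemma. Each $\beta$-core payoff $v$ other than the two end points attracts all trajectories of a suitable profile, and a deviating player $i$ cannot exceed $v_i$ in the limit.

We ask how much of this survives in an arbitrary finite game with $N$ players. Memory strategies are deterministic, so we take $v$ in the \emph{pure} $\beta$-core, where coalitions are deterred by pure actions. We choose units so that $u_i\leq v_i+1$. A gain of $0$ then means equilibrium, and the bound $1$ is trivial. Our main result (Theorems \ref{upper} and \ref{lower}) is that the worst-case gain which memory strategies must concede is
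\[
\gamma_N=\frac{N-2}{N-1}.
\]
More precisely, for every $\eps>0$ there is a profile, constant on finitely many polyhedral pieces, whose trajectories all converge to $v$ and for which
\[
\limsup_{t\to\infty}\ \min_{i\in\K}\,(\x^i_t-v_i)\leq\gamma_N+\eps
\]
whatever a coalition $\K$ does. On the other hand, there is a game in which, against every memory profile, a single player can gain $\gamma_N$. Thus the equilibrium property found in \cite{pz} extends, up to $\eps$, to the pure $\beta$-core of every two-player game, and there is no such extension for any $N\geq3$.

The example attaining $\gamma_N$ is simple, because different deviators produce the same payoff vector in it. For $N=3$ we show that the loss is not caused by such ties alone. The constant $\gamma_3=1/2$ is approached on open sets of games, if the strategies have the Baire property and the deviation may follow a finite history of mistakes (Theorem \ref{open}). The Baire property cannot be omitted there (Proposition \ref{choice}). We also construct a game in which the stage payoff reveals the whole action profile, and yet a gain of nearly $1/4$ is available against every memory profile, from every initial point (Theorem \ref{distinct}). In that game the information is destroyed by averaging alone.

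The earlier results on Smale's strategies that we know concern special classes of games. E. Akin \cite{akin} proved a folk theorem for the two-player prisoner's dilemma. Network and $n$-person dilemmas are treated in \cite{bbh} and \cite{apz}, and strong $\eps$-equilibria of some symmetric three-player games with two actions in \cite{kpz}. That indistinguishable deviators have to be punished simultaneously is a known phenomenon in games with signals, studied by T. Tomala \cite{to98,to99} and by J. Renault and T. Tomala \cite{rt}. The example in Theorem \ref{lower} is an instance of their mechanism. To our knowledge, the matching upper bound and the two further obstructions are new.

\section{Memory strategies and the pure $\beta$-core}

Let $G$ be a game with players $\N=\{1,\dots,N\}$, $N\geq2$, finite action sets $A_i$, and payoff function $u:A=\prod_iA_i\to\mathbb{R}^N$. Put $\Sg=\operatorname{conv}u(A)$ and $n=N-1$, so that $\gamma_N=1-1/n$. A memory strategy of player $i$ is a map $s_i:\Sg\to A_i$. It is \emph{polyhedral} if each set $s_i^{-1}(a_i)$ is a finite union of sets given by finitely many strict or weak affine inequalities.

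Let $s$ be a memory profile and $\K\subset\N$. A \emph{$\K$-trajectory} is a sequence $(\x_t)_{t\geq t_0}$, with arbitrary $t_0\geq1$ and $\x_{t_0}\in\Sg$, such that
\begin{equation}\label{avg}
\x_{t+1}=\frac{t\x_t+x_{t+1}}{t+1},
\end{equation}
where $x_{t+1}=u(a)$ for some $a\in A$ with $a_j=s_j(\x_t)$ for all $j\notin\K$. So the members of $\K$ act freely and the others follow $s$. For $\K=\emptyset$ we speak of a \emph{trajectory}. Superscripts on $x_t$ and $\x_t$ denote coordinates.

The result that we extend is contained in Theorem 4.1 of \cite{pz}. The case $v=(2,2)$ is due to Smale.

\begin{Theorem}[Plaskacz, Zwierzchowska]
In the prisoner's dilemma with payoffs $(2,2)$, $(0,3)$, $(3,0)$, $(1,1)$, let $v$ be a $\beta$-core payoff other than $(1,2.5)$ and $(2.5,1)$. There is a memory profile such that $\x_t\to v$ for every $\x_1$, and $\limsup_t\x^i_t\leq v_i$ if player $i$ changes to any other memory strategy.
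\end{Theorem}

\begin{Definition}\label{core}
A point $v\in\Sg$ belongs to the pure $\beta$-core if for every nonempty $\K\subset\N$ there is $\pi^\K\in A$ such that every point
\[
y\in\operatorname{conv}\{u(a):\ a_j=\pi^\K_j\mbox{ for all }j\notin\K\}
\]
satisfies $y_i\leq v_i$ for some $i\in\K$. If moreover $u_i(a)\leq v_i+1$ for all $i$ and $a$, we call $(G,v)$ a normalised pair.
\end{Definition}

The usual $\beta$-core lets the players outside $\K$ randomise. The two notions agree in the prisoner's dilemma. Some restriction of this kind is unavoidable here. In matching pennies with payoffs $\pm1$, the point $(0,0)$ is in the usual $\beta$-core, but either player can predict a memory strategy and win at every stage. With the full history, the points of the pure $\beta$-core are enforced exactly by pure strategies. Following Aumann, one plays a path with average payoff $v$, and after a deviation one plays $\pi^\K$, where $\K$ is the set of all who have deviated so far.

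Normalisation is only a choice of units. For a player who can get more than $v_i$, the natural unit is $\max_au_i(a)-v_i$.

\begin{Definition}\label{support}
A memory profile supports $v$ within $\gamma$ if
\begin{enumerate}
\item every trajectory converges to $v$;
\item for every nonempty $\K\subset\N$, every $\K$-trajectory satisfies
$\limsup_t\min_{i\in\K}(\x^i_t-v_i)\leq\gamma$.
\end{enumerate}
\end{Definition}

For one-player coalitions this makes the profile a Nash $\gamma$-equilibrium after every history, whether payoffs are upper limits or Banach limits of the averages. For larger coalitions it says that at each limit point some member gains at most $\gamma$. The member may depend on the limit point.

\section{Some properties of sequences of averages}

We start with two general facts. The first is the standard potential form of Blackwell's approachability argument (see \cite{black,hm}).

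\begin{Lemma}\label{lyap}
Let $V:\mathbb{R}^N\to[0,\infty)$ have a Lipschitz gradient and let $0<\alpha\leq1$. If sequences in $\Sg$ satisfy (\ref{avg}) and
$\langle\nabla V(\x_t),x_{t+1}-\x_t\rangle\leq-\alpha V(\x_t)$
for all large $t$, then $V(\x_t)\to0$.
\end{Lemma}

\begin{proof}
By Taylor's formula, $V(\x_{t+1})\leq(1-\frac{\alpha}{t+1})V(\x_t)+c/t^2$ for a constant $c$ and all large $t$. The infinite product of the factors $1-\frac\alpha{t+1}$ is zero. Hence $\limsup_tV(\x_t)\leq\sum_{t\geq T}c/t^2$ for every large $T$.
\end{proof}

\begin{Lemma}\label{norepeat}
Let $W$ be the linear span of $u(A)$ over $\mathbb{Q}$. Every $\{i\}$-trajectory with $\x_{t_0}\notin W$ is produced by a memory strategy of player $i$.
\end{Lemma}

\begin{proof}
We have $\x_t\in\frac{t_0}{t}\x_{t_0}+W$, and these cosets are distinct for distinct $t$. So no point is visited twice, and the action of player $i$ is a function of $\x_t$.
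\end{proof}

For the rest of this section $(G,v)$ is a normalised pair, translated so that $v=0$, and $0<\eps<1/2$. The \emph{deficit} of player $j$ at $x$ is $d_j(x)=1-x_j$. Normalisation and Definition \ref{core} for $\K=\N$ give
\begin{equation}\label{pareto}
\min_jd_j(x)\geq0\quad\mbox{and}\quad\max_jd_j(x)\geq1\qquad\mbox{for }x\in\Sg.
\end{equation}

Punishing a coalition gives a unit of deficit to one of its members, but the punishers cannot choose which one. A deviator may therefore first enrich innocent players and later let the punishments fall on them. To prevent this we use a threshold that moves with the whole vector $x$. It is a variant of the familiar water-filling level. For $D\in[0,\infty)^N$ and $T\geq0$ put
\[
g(D,T)=2\eps T+\sum_{j\in\N}\min\{D_j,T\}-\max_{j\in\N}\min\{D_j,T\}.
\]
The last two terms together are the sum of the $n$ smallest of the numbers $\min\{D_j,T\}$. Therefore
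\[
g(D,T)=\min_{I\subset\N,\ |I|\leq n}\Big(\sum_{j\in I}D_j+(n-|I|+2\eps)T\Big).
\]
The function $g$ is positively homogeneous, nondecreasing in each $D_j$, and strictly increasing in $T$. The \emph{level} $\tau(x)$ is the solution of $g(d(x),\tau)=1$, that is,
\[
\tau(x)=\max_{|I|\leq n}\frac{1-\sum_{j\in I}d_j(x)}{n-|I|+2\eps}.
\]
So $\tau$ is piecewise affine and Lipschitz. Taking $I=\emptyset$ we get
\begin{equation}\label{tau0}
\tau(x)\geq\tau_0:=\frac1{n+2\eps}\geq\frac1n-2\eps.
\end{equation}
The set of \emph{suspects} at $x$ is
\[
J(x)=\big\{j\in\N:\ d_j(x)<\min\{1,\tau(x)\}-\eps\big\}.
\]

\begin{Lemma}\label{step}
Let $t\geq1/\eps$, $x,y\in\Sg$ and $x'=\frac{tx+y}{t+1}$. If $y_j\leq0$ for some $j\in J(x)$, then $(t+1)\tau(x')\leq t\tau(x)$.
\end{Lemma}

\begin{proof}
Put $D=t\,d(x)$ and $T=t\tau(x)$, so that $g(D,T)=t$. Since $j\in J(x)$ and $\eps t\geq1$, we obtain from (\ref{pareto})
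\[
D_j+1\leq\min\{t,T\}\leq\max_k\min\{D_k,T\}.
\]
Hence adding $1$ to $D_j$ raises the sum in the definition of $g(D,T)$ by $1$ and leaves the maximum unchanged. The vector $D'=(t+1)d(x')=D+d(y)$ satisfies $D'\geq D$ and $D'_j\geq D_j+1$. Thus
\[
g(D',T)\geq t+1=g\big(D',(t+1)\tau(x')\big),
\]
and the claim follows from strict monotonicity in the second variable.
\end{proof}

\begin{Lemma}\label{key}
Let $\K\neq\emptyset$. Suppose that sequences in $\Sg$ satisfy (\ref{avg}) and, for all $t\geq t_0$,
\begin{equation}\label{hit}
\K\subset J(\x_t)\quad\Longrightarrow\quad x^j_{t+1}\leq0\mbox{ for some }j\in J(\x_t).
\end{equation}
Then there is a constant $c$ such that, for all large $t$ with $\K\subset J(\x_t)$,
\[
\tau(\x_t)\leq1\qquad\mbox{and}\qquad\max_{i\in\K}d_i(\x_t)\geq\tau(\x_t)-\eps-\frac ct.
\]
\end{Lemma}

\begin{proof}
Call a stage $t$ \emph{marked} if $\K\subset J(\x_t)$, and put $T_t=t\tau(\x_t)$. By Lemma \ref{step}, $T_{t+1}\leq T_t$ for every marked $t\geq1/\eps$. Since $T_t\geq t\tau_0$, there are infinitely many unmarked stages.

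The functions $h_i=\min\{1,\tau\}-d_i$ are Lipschitz, and $|\x_r-\x_{r-1}|\leq\operatorname{diam}(\Sg)/r$. So there is $c\geq1$ with $|h_i(\x_r)-h_i(\x_{r-1})|\leq c/r$ for all $i$ and $r>t_0$. Fix an unmarked stage $t_1\geq c/\eps$.

Let $t>t_1$ be marked, and let $r-1$ be the last unmarked stage before $t$. Some $i\in\K$ does not belong to $J(\x_{r-1})$. Then $h_i(\x_{r-1})\leq\eps$, and so
\begin{equation}\label{entry}
h_i(\x_r)\leq\eps+c/r\leq2\eps.
\end{equation}
Suppose that $\tau(\x_r)>1$. Then (\ref{entry}) gives $d_i(\x_r)\geq1-2\eps$. As $r$ is marked, $d_i(\x_r)<1$, and by (\ref{pareto}) another player has deficit at least $1$. Hence $g(d(\x_r),1)\geq2\eps+d_i(\x_r)\geq1$, which contradicts $\tau(\x_r)>1$.

Thus $T_r\leq r$, and (\ref{entry}) gives $T_r\leq r\,d_i(\x_r)+\eps r+c$. The stages $r,\dots,t$ are marked, so $T_t\leq T_r\leq t$. Accumulated deficits never decrease, so $r\,d_i(\x_r)\leq t\,d_i(\x_t)$. Consequently $T_t\leq t\,d_i(\x_t)+\eps t+c$.
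\end{proof}

\section{Level strategies}

We keep the notation of the previous section. The players will punish the set of suspects when it is nonempty, and otherwise steer towards $v=0$. Since $v$ need not be the payoff of an action profile, steering may create new suspects. We therefore steer by a potential that the punishments also decrease.

Fix $R\geq1$ with $|x|\leq R$ on $\Sg$, and set
\[
\delta=\frac{\eps\tau_0}{n},\qquad\kappa=\frac{\delta}{4R^2},\qquad
\theta(z)=\min\Big\{1,\max\Big\{0,\frac{z-\gamma_N}{\delta}\Big\}\Big\},
\]
\[
V(x)=\kappa|x|^2+\sum_{j\in\N}\int_{-\infty}^{x_j}\theta(z)\,dz.
\]
The function $V$ is convex, $V(0)=0$ and $V(x)\geq\kappa|x|^2$. Its gradient is piecewise affine and Lipschitz. Order the set $A$, and let $b(x)$ be the first $a\in A$ that minimises $\langle\nabla V(x),u(a)\rangle$. The profile of \emph{level strategies} is
\[
s^\eps(x)=\begin{cases}\pi^{J(x)}&\mbox{if }J(x)\neq\emptyset,\\ b(x)&\mbox{if }J(x)=\emptyset.\end{cases}
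\]
These strategies are polyhedral, because $\tau$ and $\nabla V$ are piecewise affine.

\begin{Theorem}\label{upper}
For every normalised pair $(G,v)$ with $N\geq2$ players and every $\eps\in(0,1/2)$, the profile $s^\eps$ supports $v$ within $\frac{N-2}{N-1}+3\eps$.
\end{Theorem}

\begin{proof}
Consider first a $\K$-trajectory with $\K\neq\emptyset$. If $\K\subset J(\x_t)$, then all players outside $J(\x_t)$ follow $\pi^{J(\x_t)}$. So (\ref{hit}) holds by Definition \ref{core}. For large $t$ with $\K\subset J(\x_t)$, Lemma \ref{key} gives $i\in\K$ with $d_i(\x_t)\geq\tau_0-\eps-c/t$. At every other stage some $i\in\K$ is not a suspect, and then $d_i(\x_t)\geq\min\{1,\tau(\x_t)\}-\eps\geq\tau_0-\eps$. By (\ref{tau0}),
\[
\limsup_{t\to\infty}\ \min_{i\in\K}\x^i_t\leq1-\tau_0+\eps\leq\gamma_N+3\eps.
\]

Now consider a trajectory. Choose $\alpha\in(0,1]$ with $\alpha V\leq\delta/2$ on $\Sg$. We check the assumption of Lemma \ref{lyap}. Let $t$ be large, and write $x=\x_t$, $y=x_{t+1}$ and $\tau=\tau(x)$.

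If $J(x)=\emptyset$, then $\langle\nabla V(x),y\rangle\leq0$, because $0$ is a convex combination of payoff vectors. By convexity,
\[
\langle\nabla V(x),y-x\rangle\leq\langle\nabla V(x),-x\rangle\leq-V(x)\leq-\alpha V(x).
\]

Let $J(x)\neq\emptyset$. Our sequence is a $\{k\}$-trajectory for every $k$, so Lemma \ref{key} applies to each suspect. It gives $\tau\leq1$ and $d_k(x)\geq\tau-\eps-c/t$ for $k\in J(x)$. For the other players this inequality follows from the definition of $J(x)$. Therefore
\[
1=g(d(x),\tau)\geq2\eps\tau+n(\tau-\eps-c/t).
\]
For $t\geq c/\delta$, every $j\in J(x)$ thus satisfies
\[
d_j(x)<\tau-\eps\leq\frac1n-2\delta+\frac ct\leq\frac1n-\delta,
\]
and in particular $\theta(x_j)=1$. One of these players has $d_j(y)\geq1$. Further, $\theta(x_k)>0$ implies $d_k(x)<1/n$, and by (\ref{pareto}) there are at most $n$ such $k$. Hence
\[
\sum_k\theta(x_k)(y_k-x_k)=\sum_k\theta(x_k)d_k(x)-\sum_k\theta(x_k)d_k(y)\leq(1-\delta)-1=-\delta.
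\]
Since $2\kappa\langle x,y-x\rangle\leq2\kappa R^2=\delta/2$, we obtain $\langle\nabla V(x),y-x\rangle\leq-\delta/2\leq-\alpha V(x)$.

By Lemma \ref{lyap}, $V(\x_t)\to0$, and so $\x_t\to0=v$.
\end{proof}

\section{Optimality of the constant}

In all games of this section, player $N$ has the actions $1,\dots,n$, and the action $k$ punishes player $k$. The point $v$ will be a payoff vector satisfying
\begin{equation}\label{judge}
u_N(a)\leq v_N\quad\mbox{and}\quad u_{a_N}(a)\leq v_{a_N}\qquad\mbox{for all }a\in A.
\end{equation}
Such a point lies in the pure $\beta$-core. A coalition containing $N$ cannot improve that player's payoff, and any other coalition $\K$ is deterred by an action $k\in\K$.

\begin{Theorem}\label{lower}
For every $N\geq2$ there is a normalised pair $(G,v)$ with the following property. For every memory profile and every $\x_1\in\Sg$, some player $i$ obtains
\[
\limsup_{t\to\infty}\x^i_t\geq v_i+\frac{N-2}{N-1}
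\]
by changing to a constant strategy. The same holds with any fixed Banach limit in place of the upper limit.
\end{Theorem}

\begin{proof}
Players $1,\dots,n$ have the actions $C$ and $D$. If all of them play $C$, the payoff is $v=0$. Otherwise player $a_N$ gets $0$, player $N$ gets $-1$, and everyone else gets $1$. Condition (\ref{judge}) holds, so the pair is normalised.

Let a player $i\leq n$ always play $D$. Then $x_{t+1}$ depends only on $s_N(\x_t)$, so the sequence $(\x_t)$ is the same for all $i\leq n$. Along it $\x^1_t+\dots+\x^n_t\to n-1$. One of these $n$ coordinates has upper limit at least $(n-1)/n$. The same is true for a Banach limit, by linearity.
\end{proof}

Together with Theorem \ref{upper} this gives our main result.

\begin{Corollary}
Let $N\geq2$. The infimum of the numbers $\gamma$ such that every normalised pair $(G,v)$ with $N$ players has a memory profile supporting $v$ within $\gamma$ equals $\frac{N-2}{N-1}$. It is unchanged if only polyhedral profiles are allowed, or if only deviations of single players are considered.
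\end{Corollary}

We now remove the ties between payoff vectors when $N=3$. Fix $\eta\in(0,1/10]$ and put
\[
p^1=(-2\eta,\,1-2\eta,\,-1),\qquad p^2=(1-2\eta,\,-2\eta,\,-1),\qquad p=\tfrac12(p^1+p^2).
\]
Let $P$ be the orthogonal projection onto the plane $H=\{x_1=x_2\}$, which is perpendicular to $p^2-p^1$. Let $w_0=0$, and let $w_1,w_2,w_3\in H$ be vectors of length $\eta$ at mutual angles $120^\circ$. Then
\begin{equation}\label{triangle}
\min_{j\in\{1,2,3\}}\langle y,w_j\rangle\leq-\tfrac\eta2|y|\qquad\mbox{for }y\in H.
\end{equation}
On $A=\mathbb{Z}_4\times\mathbb{Z}_4\times\{1,2\}$ define $u^0(0,0,1)=0$, and $u^0(a)=p^{a_3}+w_{a_1+a_2}$ for all other $a$. Put $\rho=\eta/8$, and let $\mathcal{U}_\eta$ be the open set of games with $|u(a)-u^0(a)|<\rho$ for all $a$.

For such a game put $v=u(0,0,1)$, so that $|v|<\rho$. For $a\neq(0,0,1)$ we have
\[
u_{a_3}(a)<-\eta+\rho<v_{a_3},\qquad u_3(a)<v_3,\qquad u_i(a)-v_i<1-\eta+2\rho<1.
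\]
So (\ref{judge}) holds and $(G,v)$ is normalised.

A strategy has the \emph{Baire property} if the preimage of each action differs from an open set by a meagre set. All Borel strategies have it.

\begin{Theorem}\label{open}
Let $G\in\mathcal{U}_\eta$, and let $s$ be a memory profile in which $s_3$ has the Baire property. There is a player $i\in\{1,2\}$ for whom the following holds for every $\x_1$ outside a meagre subset of $\Sg$. After a suitable finite sequence of action profiles, player $i$ has a memory strategy that yields, against $s$,
\[
\liminf_{t\to\infty}\x^i_t\geq v_i+\tfrac12-3\eta.
\]
\end{Theorem}

\begin{proof}
For every unit vector $y$, (\ref{triangle}) gives
\[
\max_a\langle u(a)-p,y\rangle\geq\tfrac1{\sqrt2}|y-Py|+\tfrac\eta2|Py|-\rho\geq\tfrac\eta2-\rho>\rho.
\]
So the ball $B(p,\rho)$ lies in $\Sg$. By the Baire property there are an action $k$ and a ball $B(c,r)\subset B(p,\rho)$ such that $E=\{x\in B(c,r):s_3(x)\neq k\}$ is meagre. Let $i=3-k$ and $e=\sqrt2(p^k-p)$. This is a unit vector perpendicular to $H$, with $i$-th coordinate $1/\sqrt2$. We show that player $i$ can stay near the ray $c+[0,\infty)e$.

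The set $W$ of Lemma \ref{norepeat} is countable. So all $\x_1$ outside a meagre set satisfy $\x_1\notin W$ and $(\x_1+w)/t\notin E$ for all $w\in W$ and all integers $t\geq1$. Fix such a point. No sequence of action profiles leads from it into $E$ or into $W$.

Put $Z_t=t(\x_t-c)$ and $R=1+\operatorname{diam}\Sg+\sum_a|u(a)|$, and fix an integer $t_0>2R/r$. Write $c=\sum_a\lambda_au(a)$ as a convex combination. Choose integers $m_a\geq0$ with sum $t_0-1$ and $|m_a-\lambda_a(t_0-1)|\leq1$. After each $a$ has been played $m_a$ times, we have $|Z_{t_0}|\leq R$.

From then on the other players follow $s$. Player $i$ can give $a_1+a_2$ any value $j\in\{1,2,3\}$, and chooses one with $\langle PZ_t,w_j\rangle\leq-\frac\eta2|PZ_t|$. Then
\begin{equation}\label{incr}
Z_{t+1}-Z_t=(p^{s_3(\x_t)}-p)+w_j+\xi_t,\qquad|\xi_t|<2\rho=\eta/4.
\end{equation}
We prove by induction that
\begin{equation}\label{tube}
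|PZ_t|\leq R\quad\mbox{and}\quad\langle Z_t,e\rangle\geq-R\qquad\mbox{for }t\geq t_0.
\end{equation}
By (\ref{incr}), $|PZ_{t+1}-PZ_t|\leq2\eta$ and
\[
|PZ_{t+1}|^2\leq|PZ_t|^2-\tfrac\eta2|PZ_t|+4\eta^2.
\]
If $|PZ_t|\geq8\eta$, the norm does not increase. Otherwise $|PZ_{t+1}|\leq10\eta\leq R$. This gives the first inequality.

By (\ref{incr}) again, $\langle Z_{t+1}-Z_t,e\rangle$ always exceeds $-1$, and it is positive when $s_3(\x_t)=k$. If $\langle Z_t,e\rangle\geq0$, the second inequality at $t+1$ follows at once. If $-R\leq\langle Z_t,e\rangle<0$, then $|\x_t-c|\leq2R/t<r$. Since $\x_t\notin E$, player 3 plays $k$, and $\langle Z_t,e\rangle$ increases. This proves (\ref{tube}).

It follows that the $i$-th coordinate of $Z_t$ is at least $-2R$. Hence
\[
\liminf_{t\to\infty}\x^i_t\geq c_i>\tfrac12-2\eta-\rho>v_i+\tfrac12-3\eta.
\]
By Lemma \ref{norepeat}, the deviation is produced by a memory strategy.
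\end{proof}

The next result applies to almost every game in $\mathcal{U}_\eta$ and uses the axiom of choice. A gap between measurable and non-measurable equilibria was found earlier, for Bayesian games, by R. Simon \cite{simon}.

\begin{Proposition}\label{choice}
Suppose that the vectors $u(a)$, $a\in A$, of a game $G\in\mathcal{U}_\eta$ are linearly independent over $\mathbb{Q}$. Then there is a memory profile for which every trajectory converges to $v$ and every $\{i\}$-trajectory satisfies $\limsup_t\x^i_t\leq v_i$, for $i=1,2,3$.
\end{Proposition}

\begin{proof}
Using a Hamel basis, choose a $\mathbb{Q}$-linear map $\psi:\mathbb{R}^3\to\mathbb{Q}$ such that $\psi(u(a))$ equals $1$ if $a_1=0\neq a_2$, equals $-1$ if $a_2=0\neq a_1$, and equals $0$ otherwise. Players 1 and 2 always play $0$. Player 3 plays $2$ if $\psi(x)>0$ and $x_2>v_2$, and plays $1$ elsewhere.

Along a trajectory, $t(\x^2_t-v_2)$ is unchanged when player 3 plays $1$. It falls by a fixed positive amount when he plays $2$, which happens only while it is positive. So the action $2$ is used finitely often, and $\x_t\to v$. The same holds if player 1 or 2 deviates finitely often.

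If player 1 deviates infinitely often, then $t\psi(\x_t)\to-\infty$. So player 3 eventually always plays $1$, and (\ref{judge}) applies. If player 2 deviates infinitely often, then $t\psi(\x_t)\to+\infty$. So eventually $\x^2_t>v_2$ implies $x^2_{t+1}\leq v_2$, and $t(\x^2_t-v_2)$ is bounded above. Player 3 never gets more than $v_3$ at a stage.
\end{proof}

Our last example defeats all memory strategies although its payoff vectors are distinct. Its payoffs satisfy enough additive relations for two different deviations to merge again after two stages.

Let $m=4\ell+1$ and $A=\mathbb{Z}_m\times\mathbb{Z}_m\times\{1,2\}$. A \emph{row} is a set of profiles with $(a_2,a_3)$ fixed, and a \emph{column} is a set of profiles with $(a_1,a_3)$ fixed. Number the rows, and likewise the columns, by $0,\dots,2m-1$. Split $\mathbb{Z}_m$ into $I_0=\{0\}$ and four sets $I_1,\dots,I_4$ of size $\ell$. A profile has \emph{type} $j$ if $a_1+a_2\in I_j$. Each row and each column contains $\ell$ profiles of each nonzero type.

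\begin{Lemma}\label{labels}
For some $\ell$ there is an injective map $z:A\to\mathbb{Z}^3$ with the following property. Let $a\in A$, and let a row $r(a')$ and a column $c(a')$ be assigned arbitrarily to each $a'\in A$. Then there are profiles $a^j$ of type $j$, for $j=1,\dots,4$, such that $a^1$ is in the row of $a$, $a^2$ is in the column of $a$, $a^3\in c(a^2)$, $a^4\in r(a^1)$, and
\[
z(a^1)+z(a^4)=z(a^2)+z(a^3).
\]
\end{Lemma}

\begin{proof}
For a large integer $k$ put $M=k^2$, $L=k^4$ and $\ell=k^5$. Choose a prime $q$ with $2m<q<4m$, and write $[\,\cdot\,]$ for the residue in $\{0,\dots,q-1\}$. We assign the following values of $z$ to distinct profiles:
\begin{itemize}
\item in row $r$, the values $(b,r,1)$, $0\leq b<M$, to profiles of type 1;
\item in column $c$, the values $(-Mb',c,2)$, $0\leq b'<M$, to profiles of type 2;
\item in row $r$, the values $(y,[r+y^2],4)$, $0\leq y<L$, to profiles of type 4.
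\end{itemize}
Let $U=\{0,\dots,2L-1\}\times\{-q,\dots,2q-1\}$. Choose a column $\varphi(\xi)$ for each $\xi\in U$, independently and uniformly. Since $|U|\leq24Lm$, the probability that some column is chosen at least $\ell$ times is at most
\[
2m\binom{|U|}{\ell}(2m)^{-\ell}\leq2m\,(12\mathrm{e}/k)^\ell,
\]
which tends to $0$ as $k\to\infty$. Outside this event we assign each value $(\xi,3)$ to its own profile of type 3 in the column $\varphi(\xi)$. All remaining profiles get distinct values with last coordinate $0$. Then $z$ is injective.

Let $r^*$ and $c^*$ be the row and the column of $a$. Let $r_b$ be the row assigned to the profile with value $(b,r^*,1)$, and $c_{b'}$ the column assigned to the profile with value $(-Mb',c^*,2)$. Consider the $M^2=L$ sets
\[
\Gamma_{b,b'}=\big\{\big(b+Mb'+y,\ r^*-c^*+[r_b+y^2]\big):\ 0\leq y<L\big\}\subset U.
\]
It suffices to find $b,b'$ and $\xi\in\Gamma_{b,b'}$ with $\varphi(\xi)=c_{b'}$, because then
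\[
(b,r^*,1)+(y,[r_b+y^2],4)=(-Mb',c^*,2)+(\xi,3).
\]

Fix the data $r^*,c^*,(r_b),(c_{b'})$. The shifts $h=b+Mb'$ are distinct integers in $[0,L)$. The first coordinate $X$ of a common point of two different sets satisfies
\[
r_b+(X-h)^2\equiv r_{\tilde b}+(X-\tilde h)^2\pmod q,\qquad h\neq\tilde h.
\]
This congruence is linear in $X$ with a nonzero coefficient, and $X$ ranges over $L<q$ consecutive integers. So two of the sets share at most one point, and their union has at least $L^2-\binom L2\geq L^2/2$ points.

For each $\xi$ in the union select one set $\Gamma_{b,b'}$ containing it. The events $\varphi(\xi)=c_{b'}$ are independent and have probability $1/(2m)$. The probability that all of them fail is at most $\exp(-L^2/(4m))\leq\exp(-k^3/20)$. There are $(2m)^{2M+2}=\exp(O(k^2\log k))$ choices of the data. Hence for large $k$ some $\varphi$ chooses every column fewer than $\ell$ times and works for all the data.
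\end{proof}

\begin{Theorem}\label{distinct}
For every rational $\eta\in(0,1/10]$ there is a normalised pair $(G,v)$ with three players and pairwise distinct rational payoff vectors, with the following property. For every memory profile and every $\x_1\in\Sg$, there are $i\in\{1,2\}$ and an $\{i\}$-trajectory starting at $\x_1$ with
\[
\limsup_{t\to\infty}\x^i_t\geq v_i+\tfrac14-3\eta.
\]
If $\x_1\notin\mathbb{Q}^3$, the deviation is produced by a memory strategy.
\end{Theorem}

\begin{proof}
Take $z$ from Lemma \ref{labels} and a rational $\lambda>0$ with $|\lambda z(a)|\leq\eta$ for all $a$. Put $f=(-2\eta,-2\eta,-1)$ and
\[
u(a)=\begin{cases}0&\mbox{if }a=(0,0,1),\\
p^{a_3}+\lambda z(a)&\mbox{if $a$ has type 1 or 2},\\
f+\lambda z(a)&\mbox{otherwise}.\end{cases}
\]
The points $0,p^1,p^2,f$ are at distance at least $1$ from each other, so $u$ is injective. With $v=0$, condition (\ref{judge}) holds and the pair is normalised.

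We construct a $\{1\}$-trajectory and a $\{2\}$-trajectory that coincide at all odd stages. Suppose that both are at $x$ at stage $t$, and put $a=s(x)$. For $a'\in A$, let $r(a')$ and $c(a')$ be the row and the column of
\[
s\Big(\frac{tx+u(a')}{t+1}\Big).
\]
Take $a^1,\dots,a^4$ from Lemma \ref{labels}. Player 1, deviating alone, can produce $a^1$ and then $a^4$. Player 2, deviating alone, can produce $a^2$ and then $a^3$. Player 3 plays $a_3$ in both $a^1$ and $a^2$, so
\[
u(a^1)+u(a^4)=p^{a_3}+f+\lambda\big(z(a^1)+z(a^4)\big)=u(a^2)+u(a^3).
\]
Thus the two sequences meet again at stage $t+2$.

The first two coordinates of the displayed vector have sum at least $1-12\eta$. Along the odd stages we therefore have $\liminf_t(\x^1_t+\x^2_t)\geq\frac12-6\eta$. So one of the two coordinates has upper limit at least $\frac14-3\eta$, and the corresponding player has the required deviation. The last assertion follows from Lemma \ref{norepeat}.
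\end{proof}

The constructions in Theorems \ref{lower} and \ref{distinct} yield the same gains when the profile $s$ may also depend on the stage number. We do not know whether $1/4$ in Theorem \ref{distinct} can be raised to $1/2$, or whether Theorem \ref{open} has an analogue with the constant $\gamma_N$ for $N\geq4$.

\end{document}
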